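\documentclass{amsart}
\usepackage{hyperref}
\usepackage{amsfonts,amsmath,amsthm}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qa}{Q^{\mathrm a}}
\newcommand{\Qr}{Q^{\mathrm r}}
\newcommand{\eps}{\varepsilon}
\def\dd{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Multiplicity and hardness in price duopolies]{Multiplicity and PPAD-hardness of equilibria in some price duopolies with i.i.d.\ private costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91B26; Secondary 91A68, 68Q17}
\keywords{Bayesian games, Bertrand competition, Bidding games, Electricity markets, Limit pricing, PPAD, Pure Nash equilibria.}

\begin{abstract}
We study two sellers who draw their costs independently from one distribution and compete on price under a fixed demand function. Our class contains the two-node electricity market with quadratic losses, Hotelling's duopoly and the linear differentiated duopoly, corner solutions included. When the bid interval spans a large enough constant number of limit-pricing steps, we prove that suitable cost densities produce arbitrarily many pure equilibria and no smallest one, and that computing an equilibrium to exponentially small error is PPAD-hard, with the market fixed and the density as input. We also give a scheme whose running time is quasi-polynomial in the inverse of the error, and polynomial for the two piecewise linear demands.
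\end{abstract}

\maketitle

\section{Introduction}

Two producers, each knowing only its own marginal cost, submit prices to an operator who serves an inelastic demand through a lossy line. Heymann and Jofr\'e \cite{HJ} ask whether games of this kind have a pure equilibrium, whether it is unique, and how to compute it. They give positive answers under increasing differences and some further conditions. In the electricity market they therefore restrict the bids to an interval so narrow that neither producer can be priced out. Their experiments led them to suggest that weaker assumptions might suffice.

The restriction is severe when losses are small, since a small price gap then excludes a producer. One could still expect a simple theory without it. The demand remains log-supermodular and invariant under a common rescaling of the bids. With identically distributed costs, the lossless limit is a symmetric first-price auction, which is solved by a formula.

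We show that no such theory can cover all cost distributions. In one fixed market with a wide enough bid interval, the cost distribution alone can encode a PPAD-hard fixed-point problem. The same holds for the two textbook models of differentiated price competition. We first recall the closest results.

\textbf{Complementarities and learning.}
Log-supermodular demand is the usual route to uniqueness under complete information \cite{MR}. With private costs, monotone pure equilibria exist \cite{Athey}, but the known construction of extremal equilibria uses increasing differences \cite{VZV}. For homogeneous goods, Bichler, Hierhager and H\"ohener \cite{BHH} prove that symmetric gradient play converges globally.

\textbf{Nonnegativity constraints.}
Linear oligopoly models with private information are commonly solved in linear strategies, as in \cite{GalOr}. For Cournot competition, Lagerl\"of \cite{Lag}, Einy et al.\ \cite{EHMS} and Hurkens \cite{Hur} show that keeping prices nonnegative can create several equilibria. Lagerl\"of traces this to the convexity of expected demand. Our construction starts from the same convexity.

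\textbf{Complexity of auctions and markets.}
Computing an equilibrium of a first-price auction with discrete bids is PPAD-hard with subjective priors \cite{FGHLP}, with a special tie-breaking rule \cite{CP}, or with correlated priors \cite{CCCPS}. It is also PPAD-hard in Bertrand and Cournot networks \cite{HS,HM}. In these results the number of players grows with the instance. For two i.i.d.\ bidders, Filos-Ratsikas et al.\ \cite{FGHK} show that deciding the existence of an approximate pure equilibrium is NP-hard when values and bids are discrete. When both are continuous, they compute an exact equilibrium in polynomial time for piecewise polynomial priors. Our reduction starts from the constant-width circuits of Deligkas, Fearnley and Savani \cite{DFS}, who build on Mehta \cite{Mehta}.

\textbf{Contributions.}
We consider symmetric duopolies in which a seller can be priced out, under two regularity assumptions. If the bid interval spans enough limit-pricing steps, we show that equilibria simulate any system of clipped linear equations of a given bandwidth. This yields priors with arbitrarily many pure equilibria and no lattice structure, and PPAD-hardness at exponentially small error. To our knowledge, this is the first PPAD-hardness result for a fixed price game with two players, continuous prices and i.i.d.\ scalar types. We complement it with an approximation scheme that needs no complementarity.

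The priors we build contain types of very small probability, and the different equilibria are told apart by the bids of those types. Our results are thus about the worst case over priors.

The game and the results are stated in \S\ref{sec:game} and applied to three markets in \S\ref{sec:app}. The three theorems are proved in \S\ref{sec:enc}, \S\ref{sec:hard} and \S\ref{sec:scheme}.

\section{Game presentation and main results}\label{sec:game}

\subsection{Definitions}
We write $t_+=\max(t,0)$. The norm $\|\cdot\|$ is the sup norm, and $\langle\cdot\rangle$ is the coordinatewise projection of $\R^N$ onto $[-1,1]^N$.

\begin{definition}[Clipped system]
A clipped system is an equation $s=\langle As+a\rangle$, where $A$ is a rational $N\times N$ matrix and $a$ a rational vector. It has bandwidth $w$ if $A_{ij}=0$ whenever $|i-j|>w$.
\end{definition}

\begin{definition}[Step prior]
A step prior on an interval is a probability density that is positive and piecewise constant, given by a list of rational breakpoints and values.
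\end{definition}

\subsection{Game presentation}
A \emph{market} consists of a bid interval $\B=[b_*,b^*]$ with rational ends and a kernel $K:\B^2\to[0,\infty)$. Two players draw their costs independently from a prior on $\B$. A player of cost $c$ who bids $x$ against a bid $y$ earns $(x-c)K(x,y)$.

A strategy is a joint law of cost and bid whose first marginal is the prior. Let $G^i$ be the distribution function of the bids of player $i$. That player faces the \emph{demand} $Q(x)=\int K(x,y)\,\dd G^{-i}(y)$, and the \emph{regret} of a pair $(c,x)$ is
\[
\max_{x'\in\B}\,(x'-c)Q(x')-(x-c)Q(x).
\]

\begin{definition}[Equilibrium]
A pair of strategies is an $\eps$-equilibrium if each player has expected regret at most $\eps$. A pure Nash equilibrium is a pair of measurable maps $\sigma^i:\B\to\B$ such that every pair $(c,\sigma^i(c))$ has zero regret. Pure equilibria are ordered pointwise.
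\end{definition}

\begin{assumption}[Corners]\label{as:corner}
There are an increasing affine map $\Gamma$, with $\Gamma y>y$ on $\B$, and rational functions $F$ and $D$ without poles on $\B^2$ and $\B$, such that
\[
K(x,y)=\begin{cases}0&\text{if }x\ge\Gamma y,\\ D(x)&\text{if }y\ge\Gamma x,\\ F(x,y)&\text{otherwise.}\end{cases}
\]
The kernel is continuous, and positive for $x<\Gamma y$. Moreover $F_x<0<F_y$ and $D'\le0$. The coefficients of $\Gamma$, $F$ and $D$ are real algebraic numbers.
\end{assumption}

Thus $y$ is the limit price that just excludes a rival who bids $\Gamma y$.

\begin{assumption}[Regularity]\label{as:reg}
The ratio $H=-K_x/K$ is nonincreasing in $y$ where it is defined. The function $\varphi(x)=x-1/H(x,x)$ has a positive derivative on $\B$.
\end{assumption}

The first condition is log-supermodularity of the demand. In the second, $\varphi(x)$ is the commonly known cost at which $(x,x)$ satisfies the first-order conditions.

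\begin{definition}[Depth]
The market has depth $L$ if there is a rational $x_*\in\B$ with $b_*<\varphi(x_*)<\Gamma b_*$ and $\Gamma^{L+1}x_*\le b^*$.
\end{definition}

A market of depth $L$ also has every smaller depth.

\subsection{Main results}
In each statement the market is fixed and is not part of the input. Numbers are written in binary.

\begin{theorem}[Encoding]\label{th:enc}
For every $w$ there is an integer $L(w)$ with the following property. Fix a market of depth $L(w)$ satisfying Assumptions \ref{as:corner} and \ref{as:reg}. Given a clipped system of bandwidth $w$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a step prior, a number $\eps>0$, bids $y_1,\dots,y_N$ and decreasing affine maps $\ell_1,\dots,\ell_N$, all rational, such that the vector $s=(\ell_i(G^1(y_i)))_i$ satisfies:
\begin{enumerate}
\item in every $\eps$-equilibrium, $\|s-\langle As+a\rangle\|\le\delta$;
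\item if $s^*\in\{-1,1\}^N$ and $s^*_i(As^*+a)_i\ge1+\delta$ for all $i$, then $\|s-s^*\|\le\delta$ in some symmetric pure Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{theorem}[Multiplicity and hardness]\label{th:hard}
There is an absolute constant $L_0$ such that the following holds in every market of depth $L_0$ satisfying Assumptions \ref{as:corner} and \ref{as:reg}.
\begin{enumerate}
\item For each $N\ge1$, some step prior of size polynomial in $N$ has at least $2^N$ symmetric pure Nash equilibria with distinct bid distributions. Its set of pure Nash equilibria is not a lattice and has neither a smallest nor a largest element.
\item The following problem is PPAD-hard. Given a step prior, bids $y_1,\dots,y_N$ and $\eps>0$ in binary, output numbers within $\eps$ of $G^1(y_1),\dots,G^1(y_N)$ for one $\eps$-equilibrium.
\end{enumerate}
\end{theorem}

The second item asks only for $N$ values, so its difficulty does not come from the length of a description of the equilibrium.

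\begin{theorem}[Approximation scheme]\label{th:scheme}
Fix a market satisfying Assumption \ref{as:corner}. For every step prior, a pure symmetric $\eps$-equilibrium can be computed in time polynomial in the size of the input and in $2^{\log^3(1/\eps)}$. If $F$ is a polynomial, the time is polynomial in the size of the input and in $1/\eps$.
\end{theorem}

\section{Application}\label{sec:app}

\textbf{The two-node electricity market.}
Let $b_*>0$, and let the resistance $r$ and the nodal demand $d$ be positive rationals with $2rd<1$. The kernel of \cite[\S3]{HJ} has the form of Assumption \ref{as:corner}, with
\[
F(x,y)=\frac{2y^2}{r(x+y)^2}-\frac{1-2rd}{2r},\qquad D=\frac{2(1-\sqrt{1-2rd})}{r},
\]
and $\Gamma y=\omega y$, where $\omega=2/\sqrt{1-2rd}-1$. Between the corners,
\[
H(x,y)=\frac{2}{x+y}\Big(1-(1-2rd)\frac{(x+y)^2}{4y^2}\Big)^{-1}.
\]
Both factors are positive and decrease in $y$, and $H=0$ for $y>\Gamma x$. Also $\varphi(x)=(1-2rd)x$. Hence Assumption \ref{as:reg} holds, and the market has depth $L$ as soon as
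\[
b^*/b_*>\omega^{L+1}/(1-2rd).
\]
So on any given bid interval, Theorem \ref{th:hard} applies to every sufficiently small rational resistance. Of the two restrictions imposed in \cite{HJ} to obtain increasing differences, $b^*<2b_*$ can be kept. Only the absence of corners is dropped.

\textbf{Hotelling's duopoly.}
Take uniformly distributed consumers who all buy, firms at the ends of the segment, and a rational transport cost $T>0$. Then $F=\frac12+\frac{y-x}{2T}$, $D=1$ and $\Gamma y=y+T$. Between the corners $H=1/(T+y-x)$, and $\varphi(x)=x-T$. Both assumptions hold, and the market has depth $L$ if $b^*-b_*>(L+2)T$.

\textbf{Linear demand.}
Take the quadratic utility of \cite{SV}, with nonnegative quantities and a rational substitution parameter $g\in(0,1)$. For $b^*<1$,
\[
F=\frac{(1-x)-g(1-y)}{1-g^2},\qquad D=1-x,\qquad 1-\Gamma y=g(1-y).
\]
As $y$ rises to $\Gamma x$, $H$ decreases to $1/((1-g^2)(1-x))$, and it then drops to $1/(1-x)$. Also $1-\varphi(x)=(2-g)(1-x)$. Both assumptions hold, and the market has depth $L$ if $1-b^*<g^{L+1}(1-b_*)/(2-g)$.

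\section{Encoding a clipped system}\label{sec:enc}

Bids will cluster around the prices $\Gamma^nx_*$, $0\le n\le L$, which we call \emph{levels}. Each level is much less likely than the one below. We use two kinds of types. \emph{Anchors} hardly move, and they give the demand at the next level a prescribed convex shape. \emph{Brick types} are much rarer, and each is almost indifferent between two bids. The incentives of the brick types are, to leading order, those of a zero-sum game, which we arrange to multiply vectors by a chosen matrix. At the top level the margins are smaller and the zero-sum structure breaks. This lets us close the loop with an arbitrary sign pattern.

We will choose parameters $\lambda,R_0,R,\xi,z,\zeta,\theta,\eta$ in this order. Each is taken sufficiently small, or for $R$ and $z$ sufficiently large, given the previous ones. The letter $C$ denotes a positive bound, varying from line to line, that is independent of $\zeta,\theta,\eta$. The bound $C'$ may also depend on $\zeta$. Both are at most exponential in a polynomial of the input length and of the lengths of the parameters on which they depend. There are eight parameters, so all can be taken rational of polynomial length.

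\subsection{Preliminary results}

Let $\kappa=3(N+w)$ and $W=20\kappa+40$, and let $L$ be odd. A \emph{wall} has rows $n=2,\dots,L$ and columns $k=1,\dots,\kappa$. It assigns to each $\nu=(n,k)$ an interval $[t_\nu^-,t_\nu^+]\subset[0,W]$, called a \emph{brick}, where
\begin{align*}
t_\nu^-&\in\{20k,\,20k+1\},& t_\nu^+&=20k+10 &&\text{for $n$ even},\\
t_\nu^-&=20k+9,& t_\nu^+&\in[20k+19,\,20k+21]&&\text{for $n$ odd}.
\end{align*}
A brick is \emph{standard} if it is as short as these rules allow. Rows $2,3,L-1,L$ will be standard. Figuratively, the wall is read from bottom to top as the levels rise.

Put $z_L=4W$, and $z_n=z+3(L-n)$ for $1\le n<L$, where $z\ge4W$. We attach an \emph{ideal demand} $q_n$ to each level $n\ge1$. Let $q_1(t)=(z_1-t)_+$. For $n\ge2$, write $[t_k^-,t_k^+]$ for the bricks of row $n$. Starting from $z_{n,\kappa}=z_n$ and $m_0=1$, define
\begin{gather*}
z_{n,k-1}=z_{n,k}-2(t_k^+-t_k^-),\qquad e_{n,k}=2t_k^+-z_{n,k}=2t_k^--z_{n,k-1},\\
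m_k=m_{k-1}\Big(\frac{t_k^--e_{n,k}}{t_k^+-e_{n,k}}\Big)^2,\qquad
q_n(t)=\max_{0\le k\le\kappa}m_k(z_{n,k}-t)_+ .
\end{gather*}
For a brick $\nu$ of row $n$ we have $t_\nu^--e_\nu\ge z_n-3W\ge W$, and we set
\begin{equation}\label{eq:h}
h_\nu=\frac{t_\nu^+-t_\nu^-}{t_\nu^--e_\nu}\le\frac{12}{z_n-3W}.
\end{equation}
In row $L$ these numbers depend only on $\kappa$ and on the column.

The lines $k-1$ and $k$ in the definition of $q_n$ cross where $t-e_{n,k}$ is the harmonic mean of $t_k^\pm-e_{n,k}$. This point is within $144/(4W)<1/2$ of the middle of the brick. It therefore lies in $20k+[4,6]$ for $n$ even and in $20k+[13,15]$ for $n$ odd. We call these crossings, together with $z_n$, the \emph{knots} of $q_n$. Then
\[
q_n(t)=\sum_{\tau\text{ knot of }q_n}\mu_n(\tau)\,(\tau-t)_+,\qquad \mu_n(\tau)>0,\quad\sum_\tau\mu_n(\tau)=1 .
\]
These locations give the following separation property.
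\begin{itemize}
\item[(S)] Every knot of $q_{n+1}$ is at most $z_n-3$, and is at distance at least $3$ from the bricks of row $n$ and from the knots of $q_n$.
\end{itemize}

\begin{lemma}[Ideal best replies]\label{lem:ideal}
Consider $t\mapsto(t-e)q_n(t)$ on $|t|\le2z_1$.
\begin{enumerate}
\item If $e=e_\nu$ for a brick $\nu$ of row $n$, the maximizers are $t_\nu^-$ and $t_\nu^+$.
\item If $e=\tau+q_n(\tau)/q_n'(\tau)$ for a knot $\tau$ of $q_{n+1}$, the only maximizer is $\tau$.
\end{enumerate}
In both cases $|e|\le z_1$, the maximum is at least $1/C$, and a point at distance $\Delta$ from the set of maximizers loses at least $\Delta^2/C$.
\end{lemma}

\begin{proof}
The case $n=1$ is immediate. Let $n\ge2$. The function is nonpositive for $t\le e$. For $t\ge e$ it is the maximum of $0$ and the parabolas $m_k(t-e)(z_{n,k}-t)$. If $z_{n,k}>e$, parabola $k$ peaks at $(z_{n,k}+e)/2$, with height $m_k(z_{n,k}-e)^2/4$.

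The affine functions $e\mapsto\sqrt{m_k}(z_{n,k}-e)$ have slopes increasing in $k$. Consecutive ones meet at the points $e_{n,k}$, which increase strictly in $k$. So for $e=e_{n,k}$ exactly the parabolas $k-1$ and $k$ are highest, and they peak at $t_k^-$ and $t_k^+$. In the second case, let $k$ be the number of bricks to the left of $\tau$. By (S), $e=2\tau-z_{n,k}$ lies strictly between $e_{n,k}$ and $e_{n,k+1}$, where a missing bound is ignored. Only parabola $k$ is then highest, and it peaks at $\tau$.

The slopes $m_k$, the maximal height and its gaps to the other heights are positive rationals of polynomial length. They are therefore at least $1/C$, and the estimates follow.
\end{proof}

We now describe the incentives of the brick types. Let $u=(u_\nu)$ be a vector indexed by the bricks, with rows $u_n\in\R^\kappa$ and $u_1=u_{L+1}=0$. Let $U_n$ be the function equal to $u_\nu$ on each brick $\nu$ of row $n$ and to $0$ elsewhere. Put
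\[
v_n(t)=\int_t^{\infty}U_{n-1}+\int_{-\infty}^tU_{n+1}.
\]
Let $O_{n,n'}$ be the matrix whose entry $(k,k')$ is the length of the overlap of the bricks $(n,k)$ and $(n',k')$. For $\nu$ in row $n$,
\begin{equation}\label{eq:S}
v_n(t_\nu^+)-v_n(t_\nu^-)=(Su)_\nu,\quad\text{where}\quad(Su)_n=O_{n,n+1}u_{n+1}-O_{n,n-1}u_{n-1}.
\end{equation}
The matrix $S$ is skew-symmetric, because $O_{n,n'}=O_{n',n}^{\top}$.

For $1\le i\le N$, let $k_i=3(i+w)$. We call the brick $(2,k_i)$ \emph{source} $i$, and the brick $(L,3i-2)$ \emph{port} $i$. Write $h_i$ for the value of \eqref{eq:h} at port $i$. Bricks in rows $3,\dots,L-1$ are \emph{interior}. Choose $\lambda\in(0,1/4]$ so that all the numbers $T_{ji}=\lambda A_{ji}/(9h_j)$ have modulus at most $1/4$. The \emph{score} of a brick is
\[
I_\nu(u)=\begin{cases}(Su)_\nu+h_jv_L(t_\nu^+)+\lambda a_j&\text{if $\nu$ is port $j$},\\(Su)_\nu&\text{otherwise.}\end{cases}
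\]

\begin{lemma}[Choice of the wall]\label{lem:wall}
There are an odd $L=L(w)$ and a wall, computable in polynomial time, with the following property. Prescribe values $s_i$ at the sources, $s_i'$ at the ports, and $0$ elsewhere in rows $2$ and $L$. Then exactly one extension $u^*$ has zero score at all interior bricks. Its score is $\lambda s_i'$ at source $i$ and $\lambda(As+a-s)_j$ at port $j$.
\end{lemma}

\begin{proof}
Put $T_{ji}=0$ for $j>N$. Let $M$ be the $\kappa\times\kappa$ matrix equal to the identity except for the entries
\[
M_{3i-2,k_i}=\lambda,\qquad M_{3j-1,k_i}=T_{ji}-T_{j+1,i}-\mathbf 1_{j=i+w}-\lambda\mathbf 1_{j=i-1},
\]
where $1\le i\le N$ and $1\le j\le N+w$. By telescoping,
\begin{equation}\label{eq:tail}
\sum_{k\ge3j-1}M_{k,k_i}=T_{ji}.
\end{equation}

We first factor $M$. Let $E_{kl}$ be the matrix units and $X_{kl}(\alpha)=\mathrm{Id}+\alpha E_{kl}$. Each nonzero off-diagonal entry $M_{kl}$ has modulus at most $2$, satisfies $1\le l-k\le6w+4$, and has $l$ but not $k$ divisible by $3$. Hence $M$ is the product of the commuting matrices $X_{kl}(M_{kl}/2)^2$. For $k<k'<l$ we have the commutator identity
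\[
X_{kl}(\alpha)=X_{kk'}(\alpha)X_{k'l}(1)X_{kk'}(-\alpha)X_{k'l}(-1).
\]
By induction, each factor is a product of matrices $X_{j,j+1}(\alpha)$ with $k\le j<l$ and $|\alpha|\le1$, whose number is bounded in terms of $w$. Group the factors by $l-k$ and by $k$ modulo $6w+5$. Within a group the index intervals $[k,l]$ are disjoint, so the products can be carried out in parallel. We obtain $M=M_P\cdots M_1$, where $P$ depends only on $w$ and each $M_p$ has the form
\[
\mathrm{Id}+\sum_k\alpha_kE_{k,k+1},\qquad|\alpha_k|\le1,\quad\alpha_k\alpha_{k+1}=0 .
\]

Let $L=4P+5$. Start from the standard wall, in which all the $O_{n,n\pm1}$ are the identity. To realize $M_p$, take $n=4p+1$. For each $\alpha_k\ne0$, move the right end of brick $(n,k)$ to $20k+20+|\alpha_k|$. Also move to $20k+20$ the left end of brick $(n-1,k+1)$ if $\alpha_k>0$, and that of brick $(n+1,k+1)$ if $\alpha_k<0$. Then
\[
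O_{n,n\mp1}=\mathrm{Id}+\sum_k(\pm\alpha_k)_+E_{k,k+1},\qquad O_{n,n+1}^{-1}O_{n,n-1}=M_p,
\]
and no other overlap between adjacent rows changes.

The equations $(Su)_n=0$ for odd interior $n$ read $u_{n+1}=O_{n,n+1}^{-1}O_{n,n-1}u_{n-1}$. They determine the even rows from $u_2$ and give $u^*_{L-1}=Mu_2$. The equations for even interior $n$ determine the odd rows from $u_L$. In terms of $\tilde u_n=O_{n,n+1}u_{n+1}$ they read
\[
\tilde u_{n-2}=(O_{n-1,n}^{-1}O_{n-1,n-2})^\top\tilde u_n ,
\]
so $u_3^*=M^\top u_L$. The score of source $i$ is thus $u^*_{3,k_i}=\lambda s_i'$. Standard even bricks have length $9$, so by \eqref{eq:tail} the score of port $j$ is
\[
-u^*_{L-1,3j-2}+9h_j\sum_{k\ge3j-1}u^*_{L-1,k}+\lambda a_j=\lambda(As+a-s)_j .\qedhere
\]
\end{proof}

Fix this wall. Give each brick a \emph{range} $R_\nu$, equal to $1$ at sources, $R_0\le1$ at ports, $R$ at interior bricks, and $0$ otherwise. Give it a \emph{tolerance} $\xi_\nu$, equal to $\lambda\delta/8$ at ports and to $\xi$ otherwise. From now on all vectors satisfy $|u_\nu|\le R_\nu$. We say that $u$ is \emph{stable at} $\nu$ if, for both signs,
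\[
\pm I_\nu(u)>\xi_\nu\ \Longrightarrow\ u_\nu=\pm R_\nu .
\]

\begin{lemma}[Stable vectors]\label{lem:stable}
Given $R_0$, take $R$ large and then $\xi\le\lambda R_0/4$ small. Let $u$ be stable at the interior bricks, with values $s$ at the sources and $s'$ at the ports. Then
\begin{equation}\label{eq:scores}
|I_{\mathrm{source}\ i}(u)-\lambda s_i'|\le\frac{\lambda R_0}{4},\qquad
|I_{\mathrm{port}\ i}(u)-\lambda(As+a-s)_i|\le\frac{\lambda\delta}{8}.
\end{equation}
If $u$ is also stable at the sources and ports, then $\|s-\langle As+a\rangle\|\le\delta/4$.
\end{lemma}

\begin{proof}
Take $R$ so that the extension of Lemma \ref{lem:wall} has $\|u^*\|\le R-1$ whenever $\|s\|,\|s'\|\le1$. The difference $u-u^*$ vanishes in rows $2$ and $L$, and $I_\nu(u)=(S(u-u^*))_\nu$ at interior bricks. By skew-symmetry,
\[
\sum_{\nu\text{ interior}}I_\nu(u)\,(u_\nu-u_\nu^*)=0 .
\]
By stability, a term with $|I_\nu(u)|>\xi$ is at least $|I_\nu(u)|$. Every other term is at least $-2R\xi$. So all interior scores have modulus at most $2R\kappa L\xi$. The interior block of $S$ is invertible by Lemma \ref{lem:wall}, and its inverse has entries of polynomial length. Hence \eqref{eq:scores} holds for small $\xi$.

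A source and its port now act as in the usual arithmetic gadgets \cite{DGP}. If $(As+a-s)_i>\delta/4$, stability at the port gives $s_i'=R_0$. Stability at the source then gives $s_i=1=\langle As+a\rangle_i$. The case $(As+a-s)_i<-\delta/4$ is symmetric. Otherwise $|s_i-\langle As+a\rangle_i|\le\delta/4$.
\end{proof}

\subsection{A prior with finitely many types}

Let $\omega$ be the slope of $\Gamma$, and $c_*=\varphi(x_*)$. We parametrize level $n$ by
\[
x_n(t)=\Gamma^n\big(x_*+\zeta(t-z_1)\big),\qquad|t|\le2z_1,
\]
and write $K_{nn'}(t,\tau)=K(x_n(t),x_{n'}(\tau))$. For small $\zeta$, this function vanishes if $n'\le n-2$ and does not depend on $\tau$ if $n'\ge n+2$. For $|n-n'|\le1$, put $\gamma_{nn'}=\omega^{n'}F_y(\Gamma^nx_*,\Gamma^{n'}x_*)>0$. Since $\Gamma x_n(t)=x_{n+1}(t)$, we have for $\tau\neq t$
\begin{equation}\label{eq:local}
\partial_\tau K_{nn'}(t,\tau)=\zeta\big(\gamma_{nn'}+O(C\zeta)\big)\times
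\begin{cases}\mathbf 1_{\tau>t}&n'=n-1,\\1&n'=n,\\\mathbf 1_{\tau<t}&n'=n+1.\end{cases}
\end{equation}
Moreover $F(\Gamma y,y)=0$. So $K_{n,n-1}$ equals $\zeta\gamma_{n,n-1}(\tau-t)_+$ up to an error $O(C\zeta^2)$, and the same bound holds for the first two $t$-derivatives of the error when $t\ne\tau$.

Define positive constants, depending only on the market and on $L$, by
\[
\beta_1=\beta_2=1,\qquad\beta_{n+1}\gamma_{n,n+1}=\beta_{n-1}\gamma_{n,n-1},\qquad
\bar\gamma=\max_{2\le n\le L}\frac{\beta_n\gamma_{nn}}{\beta_{n-1}\gamma_{n,n-1}} .
\]
We choose $R_0$, then $R$ and $\xi$ as in Lemma \ref{lem:stable}, and then $z$, so that
\begin{equation}\label{eq:param}
\bar\gamma WR_0\le\frac{\lambda\delta}{32},\qquad\frac{12(2+\bar\gamma)WR}{z-3W}\le\frac\xi4 .
\end{equation}
Types will carry weights of total $\Omega\in[1,2]$. We compute demands and regrets with these unnormalized weights. For a demand $Q$, its rescaled version at level $n\ge1$ is
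\[
[Q]_n(t)=\frac{Q(x_n(t))}{\theta^{n-1}\zeta\gamma_{n,n-1}} .
\]
The profit of cost $x_n(e)$ at bid $x_n(t)$ is then $(t-e)[Q]_n(t)$, multiplied by $\omega^n\gamma_{n,n-1}\theta^{n-1}\zeta^2$.

\textbf{Anchors.}
For $0\le n<L$ and each knot $\tau$ of $q_{n+1}$, we create an anchor of level $n$, with weight $\theta^n\mu_{n+1}(\tau)$ and \emph{reference bid} $x^0=x_n(\tau)$. Level $0$ has a single anchor, the \emph{seed}, with weight $1$ and reference bid $x_*$. Let $\Qa$ be the demand generated by all anchors at their reference bids. For $n\ge1$ and $\theta\le\zeta^3$,
\begin{equation}\label{eq:shape}
[\Qa]_n=q_n+O(C\zeta).
\end{equation}
Indeed, the levels below $n-1$ contribute nothing, level $n-1$ gives $q_n+O(C\zeta)$, and the remaining levels weigh at most $2\theta^n$. By (S), \eqref{eq:shape} also holds for the first two derivatives within distance $1$ of a knot of $q_{n+1}$.

We define the cost of an anchor by inverting its first-order condition, as in \cite{GPV}:
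\[
c=x^0+\Qa(x^0)/(\Qa)'(x^0).
\]
The seed has cost $c_0=c_*+O(C\theta)$. For an anchor of level $n\ge1$ we claim that
\begin{equation}\label{eq:growth}
(x^0-c)\Qa(x^0)-(x-c)\Qa(x)\ge\theta^{n-1}(x-x^0)^2/C'\qquad(x\in\B).
\end{equation}
Write $c=x_n(\hat e)$. Then $\hat e$ is within $C\zeta$ of the cost in Lemma \ref{lem:ideal}(2). The rescaled profit has zero derivative at $\tau$, and second derivative at most $-1/C$ on $[\tau-1,\tau+1]$. On the rest of level $n$ it loses at least $1/C$, by that lemma and \eqref{eq:shape}. Bids below level $n$ are below the cost. Bids above level $n$ sell nothing against the anchors of levels less than $n$, so they earn at most $C\theta^n$, whereas $x^0$ earns at least $\theta^{n-1}\zeta^2/C$. This proves \eqref{eq:growth}.

\textbf{Brick types.}
For each brick $\nu$ of row $n$ with $R_\nu>0$, we create a type of weight $2\eta\beta_nR_\nu$. Let $\Qr$ be $\Qa$ plus the demand generated when each brick type puts half its weight on each of the bids $x_n(t_\nu^\pm)$. Let $\rho=\zeta^{1/3}$. The \emph{windows} of $\nu$ are the two sets of bids $x_n(t)$ with $|t-t_\nu^\pm|\le\rho$. Put
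\[
\Psi_\nu(e,Q)=\max_{|t-t_\nu^+|\le\rho}(t-e)[Q]_n(t)-\max_{|t-t_\nu^-|\le\rho}(t-e)[Q]_n(t).
\]
Let $\eta_n=\eta\beta_{n-1}\theta^{1-n}$, and let $o_\nu$ be $\lambda a_j$ at port $j$ and $0$ elsewhere. We give type $\nu$ a cost $x_n(\hat e_\nu)$ such that
\begin{equation}\label{eq:calib}
|\hat e_\nu-e_\nu|\le C\zeta,\qquad|\Psi_\nu(\hat e_\nu,\Qr)-\eta_n(t_\nu^--e_\nu)o_\nu|\le\eta^2 .
\end{equation}
To see that this is possible, first replace $[Q]_n$ by $q_n$. Then $\Psi_\nu$ vanishes at $e_\nu$ and increases in $e$ at a rate of at least $q_n(t_\nu^-+1)-q_n(t_\nu^+-1)\ge1/C$. For small $\eta$, the demand $\Qr$ also satisfies \eqref{eq:shape}, and the target value has modulus at most $\zeta$. So $\Psi_\nu(\cdot,\Qr)$ crosses the target within $C\zeta$ of $e_\nu$.

Bisection finds $\hat e_\nu$ in polynomial time. Each step maximizes a piecewise rational function of one variable, with polynomially many pieces of polynomial degree and coefficients in a fixed number field. This is done by root isolation.

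\subsection{Near-equilibria of the finite game}

Consider a profile, not necessarily symmetric, that gives a bid distribution to each type of each player. A type is \emph{content} if all bids in its support have regret at most $\eta^2$. The profile is a \emph{near-equilibrium} if, for both players, all anchors and interior brick types are content, and each source and port either is content or bids only in its windows.

Fix a near-equilibrium. Let $d_n$ be the largest distance between a bid of an anchor of level $n$, of either player, and its reference bid.

\begin{lemma}[Anchors hardly move]\label{lem:anchor}
We have $d_0\le C'\eta$ and $\sum_{n\ge1}\theta^nd_n\le C'\theta\eta$.
\end{lemma}

\begin{proof}
Put $\Lambda=\eta+\sum_{n\ge1}\theta^nd_n$. Let $x^0,y^0$ be reference bids of anchors. By (S), $K$ is smooth on a square of side $1/C'$ centered at $(x^0,y^0)$. Hence
\begin{equation}\label{eq:cross}
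|K(x,y)-K(x,y^0)-K(x^0,y)+K(x^0,y^0)|\le C'|x-x^0|\,|y-y^0|
\end{equation}
on that square. The bound extends to $\B^2$: outside the square one of the two distances is at least $1/C'$, and $K$ is Lipschitz in the other variable.

Let $Q$ be the demand faced by either player. Brick types weigh at most $C\eta$ in total. So \eqref{eq:cross} shows that $(x-c)(Q-\Qa)(x)$ differs from its value at $x^0$ by at most $C'(d_0+\Lambda)|x-x^0|$. With \eqref{eq:growth}, this gives
\[
\theta^{n-1}d_n^2\le C'\big((d_0+\Lambda)d_n+\eta^2\big)\qquad(n\ge1).
\]
Whether $d_n\le\eta$ or $d_n>\eta$, it follows that $\theta^{n-1}d_n\le C'(d_0+\Lambda)$. Summing over $n$,
\begin{equation}\label{eq:Lambda}
\Lambda-\eta\le C'\theta(d_0+\Lambda).
\end{equation}

It remains to bound $d_0$. Take a player whose seed uses a bid $\bar x$ with $|\bar x-x_*|=d_0$, and let $\mu$ be the law of the rival seed's bid. Write the seed's profit as $\Pi_0+\Pi_1$, where
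\[
\Pi_0(x)=(x-c_*)\int K(x,y)\,\dd\mu(y).
\]
The remainder $\Pi_1$ comes from $c_*-c_0$ and from the other types, so $|\Pi_1|\le C'\theta$. If all anchors are at their reference bids and there are no brick types, the remainder is $(x-c_0)\Qa(x)-(x-c_*)K(x,x_*)$. This function has zero derivative at $x_*$. Its Lipschitz constant, and its second derivative within $1/C'$ of $x_*$, are at most $C'\theta$. So it varies by at most $C'\theta(x-x_*)^2$ between $x_*$ and $x$. Adding the deviations through \eqref{eq:cross}, we get
\begin{equation}\label{eq:Pi1}
|\Pi_1(x)-\Pi_1(x_*)|\le C'(\theta d_0+\Lambda)d_0\qquad\text{for }|x-x_*|\le d_0 .
\end{equation}

Let $\Phi(x,y)=1-(x-c_*)H(x,y)$. Almost everywhere $\Pi_0'(x)=\int K\Phi\,\dd\mu$, where the integrand is zero if $K=0$. The function $\Phi$ is Lipschitz near the diagonal, and
\[
\Phi(x,x)=H(x,x)\big(\varphi(x_*)-\varphi(x)\big).
\]
Let $x$ range over the segment that starts at $\bar x$ and covers a small fixed fraction of the way to $x_*$. We apply Assumption \ref{as:reg} in two cases.

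If $\bar x=x_*+d_0$, then $\mu$ is carried by $y\le\bar x$, and $\Phi(x,y)\le\Phi(x,\bar x)\le-d_0/C$. The bid $(c_*+\Gamma b_*)/2$ gives $\Pi_0\ge1/C$ against any $\mu$. Since the seed is content, $\Pi_0(\bar x)\ge1/C$, and so $\int K(x,y)\,\dd\mu(y)\ge1/C$. Thus $\Pi_0'\le-d_0/C$ on the segment.

If $\bar x=x_*-d_0$, then $\mu$ is carried by $y\ge\bar x$. There $\Phi(x,y)\ge\min(1,\Phi(x,\bar x))\ge d_0/C$ and $K(x,y)\ge K(x,\bar x)\ge1/C$. Thus $\Pi_0'\ge d_0/C$ on the segment.

In both cases, moving along the segment raises $\Pi_0$ by at least $d_0^2/C$. By \eqref{eq:Pi1}, $d_0^2\le C'((\theta d_0+\Lambda)d_0+\eta^2)$. For small $\theta$ this gives $d_0\le C'\Lambda$. Then \eqref{eq:Lambda} gives $\Lambda\le2\eta$, and both bounds follow.
\end{proof}

\begin{lemma}[Brick types follow their scores]\label{lem:brick}
Every brick type bids only in its windows. Assign the even rows to player $1$ and the odd rows to player $2$. Define $u$ so that the assigned player's type $\nu$, in row $n$, puts weight $\eta\beta_n(R_\nu\pm u_\nu)$ on the window at $t_\nu^\pm$. If $\pm I_\nu(u)>\xi_\nu$, then for that type the best bid in the window at $t_\nu^\pm$ beats every bid outside this window by at least $\eta/C'$.
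\end{lemma}

\begin{proof}
By Lemma \ref{lem:anchor}, each player's demand satisfies $|Q-\Qa|\le C'\eta$. So $[Q]_n=q_n+O(C\zeta)$ for small $\eta$. By Lemma \ref{lem:ideal}, a bid of level $n$ outside both windows loses at least $\rho^2/C-C\zeta\ge1/C'$ in rescaled profit. Bids outside level $n$ are treated as in \eqref{eq:growth}. Thus any bid outside both windows has regret at least $\theta^{n-1}/C'\ge\eta$, which proves the first claim.

Let $Q$ now be the demand of the player assigned to row $n\ge2$. At level $n$, the rival seed contributes nothing to $Q$ or to $\Qr$. The other anchors contribute $O(C'\theta\eta)$ to $Q-\Qr$, by Lemma \ref{lem:anchor}. The rival's rows $n\pm1$ are described by $u$. By \eqref{eq:local} and the choice of the $\beta_n$,
\[
[Q]_n(t)-[\Qr]_n(t)=\eta_n\big(v_n(t)+V_n+O(C\rho+C'\theta)\big).
\]
Here $V_n$ comes from the rival's row $n$. It does not depend on $t$, and $|V_n|\le\bar\gamma W\max_kR_{n,k}$.

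The function $(t-\hat e_\nu)(v_n(t)+V_n)$ varies by at most $C\rho$ on a window. Using \eqref{eq:calib}, \eqref{eq:h} and \eqref{eq:S}, we obtain
\[
\frac{\Psi_\nu(\hat e_\nu,Q)}{\eta_n(t_\nu^--e_\nu)}=(Su)_\nu+h_\nu v_n(t_\nu^+)+h_\nu V_n+o_\nu+O(C\rho+C'\theta).
\]
At a port, $|h_\nu V_n|\le\xi_\nu/4$ by \eqref{eq:param}. At a source or an interior brick, \eqref{eq:h} and \eqref{eq:param} give $h_\nu|v_n(t_\nu^+)+V_n|\le\xi_\nu/4$. Choose $\zeta$ and then $\theta$ so that the last term is at most $\xi_\nu/4$ in modulus. The right side is then within $\xi_\nu/2$ of $I_\nu(u)$. If $\pm I_\nu(u)>\xi_\nu$, undoing the rescaling gives an advantage of at least $\eta\zeta^2/C$ over the other window.
\end{proof}

Since $\eta/C'>\eta^2$, the vector $u$ is stable at every brick whose type is content.

\subsection{Encoding}

\begin{proof}[Proof of Theorem \ref{th:enc}]
Let $\eps=\eta^5$. The step prior is a mixture. For each type of the finite game, take the uniform law on a rational interval within $\eps$ of its cost. Give it a positive rational probability that is smaller than the type's normalized weight, by at most $\eps$. Spread the remaining probability, which is at most $C\eps$, uniformly over $\B$. We call the component from which a cost is drawn its \emph{label}.

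Let $y_i$ be a rational bid $x_2(t)$ with $t$ within $1$ of the middle of source $i$. In a near-equilibrium, (S) and the two preceding lemmas determine on which side of $y_i$ every other type bids. Therefore
\[
G^1(y_i)=(g_i-\eta u_{2,k_i})/\Omega,
\]
where $g_i$ is the weight below $y_i$ in the profile that defines $\Qr$. Let $\ell_i(G)=(g_i-\Omega G)/\eta$, with coefficients rounded to within $\eps$.

(1) We round a given $\eps$-equilibrium to a profile of the finite game. Discard the component spread over $\B$, and replace every other cost by the cost of its label. Discard also the pairs whose regret against the original profile exceeds $\sqrt\eps$. Regret is Lipschitz in the cost, so by Markov's inequality the discarded probability is at most $C\sqrt\eps$. Restore the exact weights by adding best replies to the original profile.

The bid distributions change by at most $C\sqrt\eps$ in total variation. So every regret in the new profile is at most $C\sqrt\eps\le\eta^2$, and all types are content. By Lemmas \ref{lem:brick} and \ref{lem:stable}, the source values solve the clipped system to within $\delta/4$. They differ from $s$ by at most $C\sqrt\eps/\eta$, which proves (1) for small $\eta$.

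(2) For both players, restrict the labels source $i$ and port $i$ to their upper windows if $s_i^*=1$, and to their lower windows otherwise. The admissible joint laws of label, cost and bid form a nonempty, convex, weakly compact set, on which the payoff is continuous and bilinear. The Kakutani--Fan--Glicksberg theorem \cite{Gli}, applied to the best-reply correspondence, gives a symmetric equilibrium of this restricted game.

Round it as above, computing regrets and best replies within the restrictions. The result is a near-equilibrium whose sources equal $s^*$ and whose ports equal $R_0s^*$. By \eqref{eq:scores},
\[
s_i^*I_{\mathrm{source}\ i}(u)\ge\tfrac34\lambda R_0>\xi,\qquad s_i^*I_{\mathrm{port}\ i}(u)\ge\tfrac78\lambda\delta>\tfrac18\lambda\delta .
\]
By Lemma \ref{lem:brick} and symmetry, every restricted type prefers its prescribed window to all other bids by at least $\eta/C'$. Rounding changed its profits by only $C\sqrt\eps$. So the restrictions do not bind, and the unrounded profile is an exact equilibrium. It satisfies $\|s-s^*\|\le C\sqrt\eps/\eta\le\delta$.

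Finally we show that this equilibrium is pure. Its demand $Q$ is positive up to the largest bid in the support. So almost no type bids below its cost, the largest bid is $b^*$, and $Q>0$ on $\B$. Two distinct best replies of a cost $c<b^*$ earn the same positive profit, so they have different values of $Q$. They give two different subgradients at $c$ of the convex function $c\mapsto\max_x(x-c)Q(x)$. This can happen only for countably many $c$. The smallest best reply therefore induces the same bid distribution, and it is a pure Nash equilibrium.
\end{proof}

\section{Multiplicity and hardness}\label{sec:hard}

We use the following result. Its circuits have rational constants in $[0,1]$ and the gates $\min(x+y,1)$, $\max(x-y,0)$ and $\min(\alpha x,1)$, with $\alpha\ge0$ rational.

\begin{theorem}[Deligkas, Fearnley and Savani \cite{DFS}]\label{th:dfs}
There is a constant $w_0$ for which the following problem is PPAD-hard. Find a fixed point of a map from $[0,1]^2$ to itself, given by a circuit arranged in layers of at most $w_0$ gates, each gate reading only the preceding layer.
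\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $w=2w_0+4$ and $L_0=L(w)$.

(1) Apply Theorem \ref{th:enc} with $\delta=1/4$ to the system
\[
s_{2i-1}=\langle2s_{2i-1}\rangle,\qquad s_{2i}=\langle-2s_{2i-1}\rangle\qquad(1\le i\le N).
\]
Each of the $2^N$ sign vectors with $s^*_{2i}=-s^*_{2i-1}$ yields a symmetric pure equilibrium, and their bid distributions differ. Take two of them with opposite values of $s_1^*$. Lowering bids raises $G^1$ and so lowers $s$. An equilibrium below both would thus have $s_1,s_2\le-3/4$. This contradicts $|s_2-\langle-2s_1\rangle|\le1/4$. In the same way, no equilibrium lies above both.

(2) Take a circuit as in Theorem \ref{th:dfs}. Introduce a variable for each input and each gate. Add two variables per layer, which copy the outputs back to the inputs one layer at a time. Each variable is then required to equal an affine function of variables in its own or adjacent layers, clipped to $[0,1]$. Rescale $[0,1]$ to $[-1,1]$ and list the variables layer by layer. We obtain a clipped system of bandwidth $w$ whose solutions give fixed points.

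Apply Theorem \ref{th:enc}, and solve the problem of Theorem \ref{th:hard}(2) for the resulting prior. Use an accuracy at most $\eps$, and small enough relative to $\delta$, $A$ and the slopes of the $\ell_i$. This gives a rational $s$ with $\|s-\langle As+a\rangle\|\le2\delta$.

We finish with the standard rounding of \cite{EY}. For each $i$, record one of the intervals $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$ that contains $(As+a)_i$. Minimizing the residual over all vectors with the same record is a linear program whose data do not involve $\delta$. Its value is a rational in $[0,2\delta]$, of length polynomial in the size of the circuit. For a suitable $\delta$ of polynomial length the value must be zero. An optimal solution then gives a fixed point.
\end{proof}

\section{An approximation scheme}\label{sec:scheme}

\subsection{Proof of Theorem \ref{th:scheme}}

We replace global optimality by a certificate that can be checked locally. We then search for one by dynamic programming, in the spirit of \cite{KLS}. In this section all constants depend only on the market.

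\begin{proof}
Let $J$ be an integer of order $1/\eps$, with a large enough constant. The \emph{grid} consists of those points
\[
x_{n,j}=\Gamma^n\big(b_*+j(\Gamma b_*-b_*)/J\big),\qquad n\ge0,\quad0\le j<J,
\]
that lie in $\B$. It has boundedly many levels $n$, its spacing is of order $1/J$, and $\Gamma x_{n,j}=x_{n+1,j}$. Round costs down to the grid, and let $c_i$ be the lower $i/J$-quantile of the rounded prior, for $1\le i\le J$.

A \emph{certificate} consists of grid bids $x_1\le\dots\le x_J$ with $x_i\ge c_i$, and a convex function $\psi\ge1/C$ that is affine between grid points. With $Q(x)=\frac1J\sum_iK(x,x_i)$, we require:
\begin{itemize}
\item[(a)] $Q\le1/\psi+C/J$ on the grid, and $Q(x_i)\ge1/\psi(x_i)-C/J$ for all $i$;
\item[(b)] $\psi_-'(x_i)(x_i-c_i)-C/J\le\psi(x_i)\le\psi_+'(x_i)(x_i-c_i)+C/J$ for all $i$.
\end{itemize}
At an end of the grid, the inequality with the missing slope is omitted.

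\emph{A certificate gives an approximate equilibrium.} By convexity and (b),
\[
(x_i-c_i)\psi(x)\ge(x-c_i)\psi(x_i)-O(1/J)
\]
at every grid point $x$. Divide by $\psi(x)\psi(x_i)$ and use (a). This gives $(x-c_i)Q(x)\le(x_i-c_i)Q(x_i)+O(1/J)$ for $x\ge c_i$, and the inequality is trivial for $x<c_i$. Let the costs between the quantiles $(i-1)/J$ and $i/J$ bid $x_i$, rounded to a rational. Payoffs are Lipschitz, so this symmetric profile has expected regret $O(1/J)$.

\emph{A certificate exists.} Take a symmetric equilibrium of the finite game with rounded costs, grid bids and kernel $K+1/J$. Its demand $\tilde Q$ is nonincreasing and lies in $[1/J,C]$. Hence bids are at least costs, and a higher cost never bids less than a lower one. Let $x_i$ be the lower $i/J$-quantile of the bids. Then $x_i$ is optimal for $c_i$, and $Q=\tilde Q+O(1/J)$.

Let $\psi$ be the greatest convex minorant of $1/\tilde Q$ on the grid. If $c_i$ earns $\Pi>0$, the line $x\mapsto(x-c_i)/\Pi$ lies below $1/\tilde Q$ and touches it at $x_i$. If it earns $0$, then $c_i=x_i$ is the last grid point. In both cases (a) and (b) hold. They survive rounding the first value and all the slopes of $\psi$ to multiples of $1/J$. The values are $O(J)$, the slopes are $O(J^2)$, and there are boundedly many distinct spacings. So after rounding, values and slopes belong to explicit sets of size $J^{O(1)}$.

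\emph{A certificate can be found.} The function $F$ is analytic near $\B^2$. By Chebyshev interpolation it is within $1/J$ of a polynomial in $y$ of degree $p=O(\log J)$. If $F$ is a polynomial, take $p$ constant. Let $N_{n,j}$ be the number of indices $i$ with $x_i=x_{n,j}$. We sweep through $j=0,\dots,J-1$, treating all levels at once. For each level $n$, the state at step $j$ records
\begin{itemize}
\item the number of bids at most $x_{n,j}$;
\item the value and the right slope of $\psi$ at $x_{n,j}$;
\item the power sums $\sum_{j'\le j}N_{n,j'}\,(j')^k$ for $0\le k\le p$.
\end{itemize}
The last level is frozen once it leaves $\B$. There are $J^{O(p^2)}$ states.

We enumerate the final state in advance. It gives the total power sums, and the end of each level gives the starting count, value and slope of the next. Now $K(x_{n,j},\cdot)$ equals $F$ on the part $j'>j$ of level $n-1$, on all of level $n$, and on the part $j'\le j$ of level $n+1$. It is $0$ below these bids and $D(x_{n,j})$ above them. So the current and final states determine $Q(x_{n,j})$ to within $1/J$.

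Consequently (a), (b), convexity and $x_i\ge c_i$ can be checked on consecutive states, at the price of enlarging $C$. Finding a certificate is thus a path search in a graph of size $J^{O(p^2)}$. This size is $2^{O(\log^3J)}$ in general, and polynomial in $J$ for constant $p$.
\end{proof}

\subsection{Remarks}

By Theorem \ref{th:scheme}, the error in Theorem \ref{th:hard}(2) cannot be made inverse polynomial unless every problem in PPAD can be solved in quasi-polynomial time. By Theorem \ref{th:hard}, in deep markets the running time in Theorem \ref{th:scheme} cannot be made polynomial in $\log(1/\eps)$ unless every problem in PPAD can be solved in polynomial time.

The dynamic of \cite{HJ} is designed to reach the smallest equilibrium. Theorem \ref{th:hard}(1) shows that this target need not exist once corners are allowed. We make no claim about whether the dynamic then converges to some other point.

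\section{Conclusion and possible extensions}

In three standard price duopolies with a wide enough bid interval, identically distributed private costs suffice to destroy uniqueness and the lattice structure, and to make high-precision computation PPAD-hard. Approximation to moderate precision remains possible. We have not optimized the depth $L_0$, and we do not prove membership in PPAD. Our construction relies on the corner of the kernel, so it leaves open whether smooth demands such as logit or CES behave in the same way.

\end{document}
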